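# Weight mismatch in a smoothing neural network for $l_1$–$l_p$ minimization: recovery without convergence for Gaussian data and $p$ near one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit for the smoothing neural network (SNN) of Zhao et al. (2020) uses the sensing matrix twice, once as $A$ and once as $A^T$. This paper asks how well the two copies must agree. We take an $m\times n$ Gaussian matrix $A$ with $m/n$ fixed, and a second copy $A+\eta E$, where $E$ is an independent Gaussian matrix and $\eta$ is a small constant. Three results hold with probability tending to one as $n\to\infty$.

First, for $1\le p\le2$, every trajectory recovers every sufficiently sparse signal in time average, up to the noise budget. The other two results concern a fixed signal with a small constant fraction of large entries, measured in Gaussian noise with budget $\epsilon=2m$. For each $1<p\le2$, a mismatch below a dimension-free threshold leaves exactly one equilibrium, which is locally attracting. For each small $\eta>0$ and $1<p\le1+e^{-C/\eta^2}$, however, all equilibria are unstable and almost no trajectory converges.

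**Keywords:** Neural network; $l_1$-norm minimization; $l_p$-norm; Weight mismatch; Kac–Rice formula

## 1. Introduction

In compressed sensing, a sparse signal $x^0\in\mathbb R^n$ is reconstructed from $m<n$ noisy measurements $b=Ax^0+e$. To resist impulsive noise, the residual can be measured in an $l_p$-norm with $p<2$ (Wen et al., 2017). This leads to

$$\min\ \|x\|_1\quad \text{s.t.}\quad g(x)=\|Ax-b\|_p^p-\epsilon\le0. \tag{1}$$

Zhao et al. (2020) proposed an SNN for (1) with $1\le p\le2$. They gave a convergence theorem, an error bound $C\epsilon^{1/p}$ under the restricted isometry property, and an analog circuit in which resistors set the entries of $A$.

Such a circuit needs these entries twice: to form the residual, and to feed it back through $A^T$. The convergence analysis takes the two copies to be identical, as do related analyses of sparse approximation networks (Balavoine, Romberg, & Rozell, 2012). We ask what happens when the second copy is a nearby matrix $B$, and whether the answer depends on $p$.

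Unmatched transposes have been studied for least squares iterations in tomography (Zeng & Gullberg, 2000; Elfving & Hansen, 2018). Chouzenoux et al. (2021) and Lorenz and Schneppe (2023) treated proximal and primal–dual algorithms, but they rely on monotonicity or strong convexity. Neither is available here, since $B^TA$ has an indefinite symmetric part whenever $A$ has full row rank and $\ker A\not\subset\ker B$. Lee, Bresler, and Junge (2013) proved sparse recovery with two different matrices, but for greedy algorithms with linear feedback. We know of no earlier result on mismatch for $l_p$ networks.

The contributions are the following. They hold with high probability in the Gaussian model of Section 2, and (2) and (3) also require its data model.

1. A small constant mismatch preserves the bound $C\epsilon^{1/p}$ in time average, for all $p\in[1,2]$ and all initial points (Theorem 1).
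2. Each $p\in(1,2]$ has a positive tolerance, independent of $n$, below which the equilibrium is unique and locally attracting (Theorem 2).
3. No tolerance serves all $p$. For every small $\eta>0$ and every $p>1$ close enough to one, all equilibria are unstable and almost every trajectory fails to converge (Theorem 3).

The third result is the main one. As $p$ decreases to one, about as many residuals collapse toward zero as there are active neurons. The local dynamics is then governed by a product of two nearly square correlated matrices. Such products have eigenvalues in the left half-plane (see Akemann, Byun, & Kang, 2021, for the complex Gaussian case). The difficulty is that there may be many equilibria, each selecting its own rows and columns.

We count them by the Kac–Rice formula, following Fyodorov and Khoruzhenko (2016) and Ben Arous, Fyodorov, and Khoruzhenko (2021). The latter found a phase without stable equilibria for isotropic random fields, using the explicit eigenvalue law of the Jacobian. No such law is available here. We show instead that stability forces the Jacobian determinant to be exponentially smaller than its typical value. This uses the harmonicity of the log-modulus of a zero-free analytic function, as in work on hole probabilities (Sodin & Tsirelson, 2005).

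Section 2 introduces the model, and Section 3 describes its equilibria. Section 4 proves the three theorems. Section 5 discusses the circuit, and Section 6 concludes. Two probabilistic lemmas are proved in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $[\tau]^+=\max\{0,\tau\}$. The submatrix $A_{IS}$ has rows $I$ and columns $S$, and $A_S$ has all rows. A scalar added to a matrix stands for that multiple of the identity. "W.h.p." means with probability tending to one as $n\to\infty$, the other parameters being fixed.

## 2. Smoothing approximation and mismatch model

We use the smoothing function

$$\varphi(\tau,\mu)=\begin{cases}|\tau|,&|\tau|>\mu,\\ \dfrac{\tau^2}{2\mu}+\dfrac\mu2,&|\tau|\le\mu.\end{cases}$$

It is convex in $\tau$, nondecreasing in $\mu$, and satisfies $|\tau|\le\varphi\le|\tau|+\mu/2$. Let $\sigma_\mu=\partial_\tau\varphi$ and $\psi_\mu=\partial_\tau(\varphi^p)$ act entrywise. Put $r=Ax-b$ and $G=\sum_j\varphi(r_j,\mu)^p$. The mismatched SNN is

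$$\begin{cases}\dot x=-2\sigma_\mu(x)-2\rho B^T\psi_\mu(r),\\ \dot\lambda=\rho-\lambda,\end{cases}\qquad \rho=[\lambda+G-\epsilon]^+,\quad \mu=\mu_0e^{-2t}, \tag{2}$$

with $\mu_0>0$. For $B=A$ this is network (12) of Zhao et al. (2020).

**Assumption 1.** $m=\lfloor\alpha n\rfloor$ with $0<\alpha<1$. The matrices $A$ and $E$ are independent, with independent $N(0,1/m)$ entries, and $B=A+\eta E$ with $0<\eta\le\eta_0$.

**Assumption 2.** The signal $x^0$ is deterministic and has $s=\lfloor\nu n\rfloor$ nonzero entries, each of magnitude at least $L_0$. The noise $e$ is standard Gaussian and independent of $A$ and $E$. The budget is $\epsilon=2m$.

Here $\nu>0$ is any sufficiently small constant, depending on $\alpha$. Then $\eta_0$ is chosen small and $L_0$ large, depending on $\alpha$ and $\nu$. Positive constants $c,C$ depend only on $\alpha$ and $\nu$. Constants $c_*,C_*$ may also depend on $p$ and $\eta$. In the next two lemmas, $c$ and $C$ depend only on $\alpha$.

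**Lemma 1.** *Fix $\delta\in(0,1)$. Put $\ell=\lceil\delta n\rceil$ and $a=e^{-C_0/\delta}$, with $C_0=C_0(\alpha)$ large. W.h.p. $\|A\|,\|E\|\le C$, $\|e\|^2\le1.1m$, and the following hold for all $I$, $S$ and $\varsigma\in\{\pm1\}^S$. Only the statements about $e$ and $b$ use Assumption 2.*

*(a) If $\big||I|-|S|\big|\ge\delta n$, all $\min(|I|,|S|)$ singular values of $A_{IS}$ are at least $a$.*

*(b) If $|I|\ge|S|+\delta n$, then $\operatorname{dist}(b_I,\operatorname{ran}A_{IS})\ge a\sqrt n$.*

*(c) If $|S|\ge|I|+\delta n$, then $\operatorname{dist}(\varsigma,\operatorname{ran}A_{IS}^T)\ge a\sqrt n$.*

*(d) If $|S|\ge|I|+\delta n$, and $\omega\in\{0,\pm1\}^m$ vanishes on $I$ and has at least $m/2$ nonzero entries, then $\operatorname{dist}(B_S^T\omega,\ \mathbb R\varsigma+\operatorname{ran}B_{IS}^T)\ge a\sqrt n$.*

*(e) If $|I|=|S|\ge6\ell$, at least $3\ell$ singular values of $A_{IS}$ are at most $C\ell/\sqrt{|S|m}$.*

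We use Lemma 1 for finitely many values of $\delta$. Its first consequence is an inequality of the type due to Kashin (1977).

**Lemma 2.** *W.h.p. $\langle y,AB^Ty\rangle\ge c\|y\|^2$ for all $y$, and*

$$\sqrt n\,\|h\|\le C\big(\|h_{\Omega^c}\|_1+\|(Ah)_J\|_1\big)\quad\text{whenever } |\Omega|\le m/8,\ |J|\ge3m/4. \tag{3}$$

**Proof.** Lemma 1(a) gives $\|A^Ty\|\ge c\|y\|$, which proves the first claim for small $\eta_0$.

Let $S$ consist of $\Omega$ and the positions of the $\lceil m/8\rceil$ largest entries of $h_{\Omega^c}$ in absolute value. Obtain $I$ from $J$ by deleting the positions of the $\lceil m/8\rceil$ largest entries of $(Ah)_J$. Then $\|h_{S^c}\|\le\|h_{\Omega^c}\|_1/\sqrt{m/8}$ and $\|(Ah)_I\|\le\|(Ah)_J\|_1/\sqrt{m/8}$. Lemma 1(a) with $\delta=\alpha/4$ gives $c\|h_S\|\le\|(Ah)_I\|+C\|h_{S^c}\|$, and (3) follows. □

## 3. Equilibria of the mismatched $l_1$–$l_p$ problem

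In this section $1<p\le2$ and both assumptions hold. Write $\psi=p\operatorname{sign}(r)|r|^{p-1}$.

**Definition 1.** A *triple* is $\theta=(x,\lambda,\sigma)$ with $g(x)=0$, $\lambda>0$ and $\sigma\in\partial\|x\|_1$. Let $S$ be the support of $x$ and $k=|S|$. The triple is *regular* if all $r_j\ne0$ and $|\sigma_i|<1$ for $i\notin S$. It is an *equilibrium* if

$$F(\theta):=\sigma+\lambda B^T\psi=0.$$

When $g(0)>0$, these equilibria are exactly the rest points of (2) at $\mu=0$. The support bound below follows the usual argument for LASSO-type problems (Foucart, 2023).

**Lemma 3.** *W.h.p. $g(0)>0$, and for all $\eta\in[0,\eta_0]$ every equilibrium satisfies*

$$\begin{gathered}\|x-x^0\|,\ \|r\|\le C\sqrt n,\qquad c\sqrt n\le\|\psi\|\le C\sqrt n,\qquad c\le\lambda\le C,\\ s/2\le k\le\#\{i:|\sigma_i|\ge1/2\}\le m/8.\end{gathered} \tag{4}$$

**Proof.** Put $h=x-x^0$ and $y=\lambda\psi$. Until $L_0$ appears, constants depend only on $\alpha$. Since $\|B^Ty\|\le\sqrt n$, Lemma 2 gives $\|y\|\le C\sqrt n$.

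Let $p'$ be the dual exponent. We have $\langle y,r\rangle=\|y\|_{p'}\|r\|_p$ and $\|e\|_p\le\frac34\|r\|_p$. Hence

$$\langle y,Ah\rangle=\langle y,r+e\rangle\ge\tfrac14\|y\|_{p'}\|r\|_p\ge\tfrac14\sqrt m\,\|y\|.$$

Also $\|h\|_1-2\sqrt s\|h\|\le\|x\|_1-\|x^0\|_1\le\langle\sigma,h\rangle=-\langle y,Bh\rangle$. Therefore

$$\|h\|_1+\tfrac14\sqrt m\,\|y\|\le C(\sqrt\nu+\eta)\sqrt n\,\|h\|.$$

Since $\|Ah\|_1\le4m$, (3) gives $\|h\|\le C\sqrt n$ for small $\nu$ and $\eta_0$. Thus $\|r\|\le C\sqrt n$ and $\|\sigma\|\le C\|y\|\le C(\sqrt\nu+\eta)\sqrt n$. This proves the last inequality in (4).

If $k<s/2$, then $\|h\|^2\ge L_0^2s/2$, which is impossible for large $L_0$. The bounds on $\psi$ follow from $\langle\psi,r\rangle=p\epsilon$ and $\psi_j^2\le4(1+r_j^2)$. Those on $\lambda$ follow from $\sqrt k\le C\|y\|\le C\sqrt n$. Finally, (3) gives $\|Ax^0\|_1\ge cL_0n$, so $g(0)>0$. □

**Lemma 4.** *W.h.p. all equilibria are regular, and there are at most countably many.*

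**Proof.** Condition on $A$ and $e$, and consider supports with $2\le k\le m$. Almost surely $A_S$ is injective and has no zero row. Thus $g$ is strictly convex in $x_S$, and its zero set in any affine subspace is empty, a point or a hypersurface.

Fix the signs of $x$ and $r$, and the positions and signs of the entries $\sigma_i=\pm1$. The triples with this pattern form a manifold on which $F$ is smooth. Its dimension is at most $n$, and less than $n$ if the pattern is not regular. Since $\psi\neq0$, the map $E\mapsto F(\theta)$ is a submersion. By Sard's theorem, zero is almost surely a regular value of $F$ on each manifold. So the manifolds of dimension less than $n$ contain no zeros, and the others contain only isolated zeros. □

For a regular triple, call $|r_j|^{p-2}$ the *weight* of row $j$. Let $D$ be the diagonal matrix of weights, and put

$$H=A_S^TDA_S,\quad K=B_S^TDA_S,\quad u=-\sigma_S/\lambda,\quad v=A_S^T\psi,\quad \kappa=\lambda p(p-1).$$

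At an equilibrium $u=B_S^T\psi$, so

$$\|u-v\|\le C\eta\sqrt n. \tag{5}$$

A regular triple is *admissible* if it satisfies (4) and (5). This property does not involve $E$.

The linearization of (2) in $(x_S,\lambda)$ at a regular equilibrium is $-\mathcal J$, where

$$\mathcal J=\begin{pmatrix}2\kappa K+2uv^T&2u\\-v^T&0\end{pmatrix}.$$

We say that $\mathcal J$, or the equilibrium, is *stable* if all eigenvalues of $\mathcal J$ have positive real part, and *unstable* if one has negative real part.

For $\operatorname{Re}z\ge0$, put $W(z)=DA_S(H+z)^{-1}$ and $X(z)=\eta E_S^TW(z)$. Then $K+z=(1+X(z))(H+z)$. A Schur complement gives

$$R(z):=\frac{\det(\mathcal J+2\kappa z)}{(2\kappa)^k\det(H+z)}=\det(1+X(z))\,\beta(z), \tag{6}$$

$$\beta(z)=2\kappa z+\frac{1+2\kappa z}{\kappa}\,v^T(K+z)^{-1}u.$$

When $K+z$ is singular, the product in (6) is read through the adjugate matrix.

**Lemma 5.** *W.h.p. the following holds for every admissible triple and every $M\ge1$. If at most $s/4$ weights exceed $M$, then $H\succeq c$ and, for $\operatorname{Re}z\ge0$ and $t\ge0$,*

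$$\|W(z)\|\le C\Big(1+\frac{M}{1+|z|}\Big),\qquad u^T(H+t)^{-1}u,\ \ v^T(H+t)^{-1}v\ge\frac{cn}{M+t}.$$

**Proof.** By (4), at least $7m/8$ rows have $|r_j|\le C$, and hence weight at least $c$. Lemma 1(a) gives $H\succeq c$.

Let $I$ be the set of rows with weight above $M$, so that $k-|I|\ge s/4$. For a unit vector $\omega$ and $w=W(z)\omega$, we have $\|w_{I^c}\|\le CM/(1+|z|)$ and $\|A_S^Tw\|=\|H(H+z)^{-1}\omega\|\le1$. Lemma 1(a) with $\delta=\nu/5$ then gives $\|w_I\|\le C(1+\|w_{I^c}\|)$.

Let $\xi$ be the projection of $u$ onto $\ker A_{IS}$. By Lemma 1(c), $\|\xi\|\ge c\sqrt n$. The Cauchy–Schwarz inequality gives

$$u^T(H+t)^{-1}u\ge\frac{\langle u,\xi\rangle^2}{\xi^T(H+t)\xi}\ge\frac{\|\xi\|^2}{CM+t}.$$

By (5), the same argument applies to $v$ when $\eta_0$ is small. □

The next lemma passes from the linearization to network (2), in which $\mu$ varies.

**Lemma 6.** *A stable regular equilibrium attracts every trajectory that comes close enough to it at a late enough time. The initial points whose trajectories converge to an unstable regular equilibrium form a Lebesgue null set.*

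**Proof.** Work in a small closed ball about the equilibrium, with $\mu$ small. For $i\notin S$, the bound $|\sigma_i|<1$ makes $|x_i|$ decrease at a fixed rate whenever $|x_i|\ge\mu$. So a trajectory that stays in the ball eventually enters and remains in the zone $\|x_{S^c}\|_\infty\le\mu$.

The equations for $(x_S,\lambda)$ are smooth and independent of $\mu$ in the ball, and $x_{S^c}$ perturbs them by $O(\|x_{S^c}\|)$. In the stable case, this is a small vanishing perturbation of a locally exponentially stable system. This proves the first claim.

In the unstable case, choose $\tau>0$ so that $L=-\mathcal J-\tau$ has an eigenvalue with positive real part and none on the imaginary axis. By the inertia theorem (Ostrowski & Schneider, 1962), there is a symmetric $Q$ with a positive eigenvalue and $QL+L^TQ\succ0$.

Take two trajectories that stay in the ball and the zone for $t\ge T$. Let $d_1$ be their difference in $(x_S,\lambda)$ and $d_2$ their difference in $x_{S^c}$. Then

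$$\dot d_1=-\mathcal Jd_1+o(\|d_1\|)+O(\|d_2\|),\qquad \dot d_2=-2d_2/\mu+O(\|d_1\|+\|d_2\|),$$

where the $o$ refers to the radius of the ball. For a small ball and large $T$, the function $V=d_1^TQd_1-\|d_2\|^2$ satisfies $\dot V\ge2\tau V$. It is bounded, so $V(T)\le0$.

Hence the closed set of states at time $T$ of such trajectories meets each line in a fixed $Q$-positive direction at most once. It is null by Fubini's theorem. The backward flow is locally Lipschitz, and a union over integers $T$ completes the proof. □

## 4. Smoothing neural network with mismatched weights

**Theorem 1.** *Under Assumption 1, w.h.p. the following holds for all $p\in[1,2]$, all $x^0$ with at most $\nu n$ nonzero entries, and all $e$ and $\epsilon>0$ with $\|e\|_p^p\le\epsilon$. Every trajectory of (2) exists for all $t\ge0$, is bounded, and satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\|x(t)-x^0\|\,dt\le C\epsilon^{1/p}.$$

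**Proof.** Since $\varphi$ is nondecreasing in $\mu$, Lemma 2 gives

$$\dot G\le2\|\psi_\mu\|\big(C\sqrt n-c\rho\|\psi_\mu\|\big). \tag{7}$$

If $G>m\mu^p$, the largest residual shows that $\|\psi_\mu\|\ge(G/m)^{1-1/p}$. Also $\lambda\ge\min\{\lambda(0),0\}$ and $\rho\ge\lambda+G-\epsilon$. So (7) is negative for large $G$. Thus $G$ is bounded, $\lambda$ grows at most linearly, and the solution is global.

By (7), there is $\Lambda>\epsilon$ such that, at late times, $\dot G\le-1$ whenever $\lambda\ge\Lambda$ and $G\ge\epsilon/2$. On an interval where $\lambda\ge\Lambda$, therefore, $G\le\epsilon/2$ after a time at most $\sup G$, and then $\lambda$ decreases. Hence $\lambda$ is bounded.

Put $h=x-x^0$. Since $\dot\lambda\ge\|r\|_p^p-\epsilon$, Jensen's inequality gives

$$\limsup_{T\to\infty}\frac1T\int_0^T\|Ah\|\,dt\le2\epsilon^{1/p}. \tag{8}$$

Let $P=1-B^T(AB^T)^{-1}A$ and $\xi=Ph$. Then $PB^T=0$, so $\dot\xi=-2P\sigma_\mu$. Moreover $A\xi=0$, $\|\xi\|\le C\|h\|$ and $\|h-\xi\|\le C\|Ah\|$. Since $P^T\xi=\xi-\eta A^T(BA^T)^{-1}E\xi$,

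$$\frac14\frac d{dt}\|\xi\|^2\le-\langle\sigma_\mu,h\rangle+C\sqrt n\,(\eta\|h\|+\|Ah\|).$$

Convexity and (3) give

$$\langle\sigma_\mu,h\rangle\ge\|h\|_1-2\sqrt{\nu n}\,\|h\|-n\mu\ge(c-2\sqrt\nu)\sqrt n\,\|h\|-\sqrt n\,\|Ah\|-n\mu.$$

These constants depend only on $\alpha$. For small $\nu$ and $\eta_0$ we obtain

$$\frac d{dt}\|\xi\|^2\le-c\sqrt n\,\|h\|+C\sqrt n\,\|Ah\|+4n\mu.$$

As $Ah$ is bounded, so are $\xi$ and $h$. Integrating and using (8) completes the proof. □

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For each $p\in(1,2]$ there is $\eta_1=\eta_1(p,\alpha,\nu)>0$ with the following property. For fixed $0<\eta\le\eta_1$, w.h.p. there is exactly one equilibrium, and it is regular and stable.*

**Proof.** *Step 1: few weights are large.* Let $|I|=\lceil s/4\rceil$, and let $\lambda'\le C+1$ be a positive multiple of $1/n$, with $C$ as in (4). Let $x'$ be the least-norm minimizer of $\|x\|_1+\lambda'\|(Ax-b)_{I^c}\|_p^p$. It is independent of $e_I$. The small-ball bound (13) and a union bound show that w.h.p.

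$$\|(Ax'-b)_I\|\ge c\sqrt n\quad\text{for all } I,\lambda'. \tag{9}$$

Suppose that $\eta\le\gamma<1$, and that an equilibrium has $|r_j|\le\gamma^{1/(p-1)}$ on such a set $I$. Take $|\lambda'-\lambda|\le1/n$ and put $d=x'-x$. Subtracting the stationarity conditions of $x'$ and $x$ gives

$$\langle\sigma'-\sigma,d\rangle+\lambda'\sum_{j\notin I}(\psi_j'-\psi_j)(Ad)_j\le C\gamma\sqrt n\,\|d\|.$$

The first term is at least $\frac12\|d_{\Omega^c}\|_1$, where $\Omega=\{i:|\sigma_i|\ge1/2\}$. Every term of the sum is nonnegative. The set $J=\{j\notin I:|r_j|\le C\}$ has at least $3m/4$ elements. For $j\in J$ and any $\tau\in(0,1]$, the $j$th term is at least

$$c(p-1)|(Ad)_j|\min\{1,|(Ad)_j|\}\ge c(p-1)\big(\tau|(Ad)_j|-\tau^2\big).$$

By (3), taking $\gamma=c(p-1)\tau$ with $c$ small gives $\|d\|\le C\tau\sqrt n$. For a small constant $\tau$, this contradicts (9). So Lemma 5 applies with $M=\gamma^{-(2-p)/(p-1)}$, which does not depend on $\eta$.

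*Step 2: stability.* By conjugation it suffices to treat $\operatorname{Re}z\ge0$, $\operatorname{Im}z\ge0$. For small $\eta$ we have $\|X(z)\|\le C\eta M\le1/2$.

Put $\phi=u^T(H+z)^{-1}u$. Diagonalizing $H$ writes $\phi$ as a sum of terms with arguments in $[-\arctan(|z|/c),0]$. Thus $|\phi|\ge u^T(H+|z|)^{-1}u/\sqrt2$. Lemma 5 and (5) give

$$|v^T(K+z)^{-1}u-\phi|\le\frac{C\eta Mn}{1+|z|}\le C\eta M^2|\phi|.$$

With $\zeta=2\kappa z$, the number $\zeta/(1+\zeta)$ is zero or has argument in $[0,\arctan(1/|\zeta|)]$. Since $\kappa\ge c(p-1)$, its angle with $\phi$ is at most $\pi-c_p$, where $c_p\in(0,\pi/2)$ depends only on $p,\alpha,\nu$. Hence

$$\Big|\frac{\kappa\beta(z)}{1+\zeta}\Big|\ge(\sin c_p-C\eta M^2)|\phi|>0$$

for small $\eta$. By (6), every equilibrium is stable.

*Step 3: existence and uniqueness.* For $w\in\mathbb R^{n+1}$, obtain $q(w)=(x,\lambda)$ by soft thresholding the first $n$ entries at level one and taking the positive part of the last. Put

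$$\mathcal F(x,\lambda)=(\lambda B^T\psi,-g(x)),\qquad \mathcal N(w)=w-q(w)+\mathcal F(q(w)).$$

The zeros of $\mathcal N$ correspond to equilibria. By Lemma 3, its degree on a large ball equals the degree at $\eta=0$.

At $\eta=0$, $\mathcal F$ is monotone on $\{\lambda\ge0\}$, and a KKT point of (1) gives a zero $\bar w$. Replace $\mathcal F(q)$ by $(1-t)\mathcal F(q)+t(q-\bar w)$. For $0<t\le1$, strong monotonicity makes $\bar w$ the only zero, and at $t=1$ the map is $w-\bar w$. So the degree is one.

At a stable regular equilibrium, the Jacobian determinant of $\mathcal N$ is $2^{-k}\det\mathcal J>0$. Hence there is exactly one equilibrium. □

We now fix $\eta$ and let $p$ approach one. The next lemma shows that $W(0)$ acquires many large singular values.

**Lemma 7.** *Let $\delta\le\nu/20$, $\ell=\lceil\delta n\rceil$ and $1<p\le1+e^{-C/\delta}$, with $C$ large. There is $M\ge1$, independent of $n$, such that w.h.p. every equilibrium has the following properties.*

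*(i) At most $s/4$ weights exceed $M$.*

*(ii) $\|W(0)\omega\|\ge c\|\omega\|/\delta$ on a subspace of dimension $\ell$.*

**Proof.** Take $a$ from Lemma 1 and $\gamma=ca$ with $c$ small. The hypothesis ensures that $p-1\le\gamma/(10\log(1/a))$. By Lemma 1(b), the set $I_2=\{j:|r_j|<a\}$ has fewer than $k+\delta n$ elements.

Since $B_S^T\psi\in\mathbb R\sigma_S$, any $I$ and $\omega$ as in Lemma 1(d) satisfy $\|(\psi/p-\omega)_{I^c}\|\ge a\sqrt n/\|B\|$. As $\|r\|\le C\sqrt n$, no such pair can satisfy

$$|\psi_j/p-\omega_j|\le\gamma+(p-1)|r_j|\quad\text{for all } j\notin I. \tag{10}$$

The inequality in (10) does hold with $\omega_j=\operatorname{sign}r_j$ if $|r_j|^{p-1}\ge1-\gamma$, in particular outside $I_2$. It holds with $\omega_j=0$ on $I_0=\{j:|r_j|^{p-1}\le\gamma\}\subset I_2$.

If $|I_0|\ge2\delta n$, then $I=I_2\setminus I_0$ gives a forbidden pair. So $|I_0|<2\delta n\le s/4$, which proves (i) with $M=\gamma^{-(2-p)/(p-1)}$.

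In the same way, more than $k-\delta n$ rows have $|r_j|^{p-1}<1-\gamma$. Their weights are at least $(1-\gamma)^{-(2-p)/(p-1)}\ge a^{-5}$. Choose a set $I_1$ of $k-\ell$ such rows, and enlarge $I_2$ to exactly $k+\ell$ rows.

Let $\omega\in\operatorname{ran}A_{I_1S}^T$ be a unit vector. The vector $w=W(0)\omega$ minimizes $w^TD^{-1}w$ subject to $A_S^Tw=\omega$. By Lemma 1(a), there is a competitor supported on $I_1$ with norm at most $1/a$. Thus $w^TD^{-1}w\le a^3$. The weights outside $I_2$ are at most $1/a$, so $\|w_{I_2^c}\|\le a$. Consequently

$$1=\langle A_S\omega,w\rangle\le\|A_{I_2S}\,\omega\|\,\|w\|+\tfrac12.$$

Lemma 1(e), applied to $k$ rows of $I_2$, gives a subspace of dimension $3\ell$ on which those rows have norm at most $C\delta$. Intersect it with the kernel of the other $\ell$ rows and with $\operatorname{ran}A_{I_1S}^T$. The intersection has dimension at least $\ell$, and $\|w\|\ge c/\delta$ on its unit sphere. □

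Set $\delta=c_1\eta^2$, where $c_1=c_1(\alpha,\nu)$ is small. Let $\Theta$ be the set of admissible triples satisfying (i) and (ii). It depends on $A$ and $e$, but not on $E$. The key estimate is the following.

**Lemma 8.** *Fix $A$ and $e$ for which Lemma 5 holds and $\|A\|\le C$. Let $\mathcal S_\theta$ be the event that $\|E\|\le C$ and $\mathcal J$ is not unstable. For large $n$, uniformly in $\theta\in\Theta$,*

$$\mathbb E\big[\,|R(0)|\,\mathbf 1_{\mathcal S_\theta}\ \big|\ F(\theta)=0\big]\le e^{-c_*n}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There is $C_1=C_1(\alpha,\nu)$ such that, for fixed*

$$0<\eta\le\eta_0,\qquad 1<p\le1+e^{-C_1/\eta^2},$$

*w.h.p. every equilibrium is regular and unstable. Moreover, w.h.p., for every $\mu_0>0$ and Lebesgue-almost every initial point of (2), $x(t)$ has no limit.*

**Proof.** By Lemmas 3, 4 and 7, w.h.p. all equilibria lie in $\Theta$. Condition on $A$ and $e$. Let $N_0$ count the equilibria $\theta\in\Theta$ for which $\mathcal S_\theta$ occurs. They are almost surely nondegenerate, by the proof of Lemma 4.

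The set $\Theta$ lies in a finite disjoint union of $n$-dimensional manifolds. The Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6) reads

$$\mathbb EN_0=\int_\Theta \pi_\theta(0)\,\mathbb E\big[\operatorname{Jac}F(\theta)\,\mathbf 1_{\mathcal S_\theta}\mid F(\theta)=0\big]\,d\theta, \tag{11}$$

where $\pi_\theta$ is the density of $F(\theta)$ and $\operatorname{Jac}$ is the absolute Jacobian. Since $F$ is affine in the finite-dimensional Gaussian $E$, (11) is an instance of the coarea formula. In particular it holds for Borel sets and measurable events.

We compare $F$ with the matched map $\Phi(\theta)=\sigma+\lambda A^T\psi$. This map is injective on $\Theta$. Indeed, $\Phi(\theta)=\Phi(\theta')$ implies

$$\langle\sigma-\sigma',x-x'\rangle+\lambda\langle\psi,r-r'\rangle+\lambda'\langle\psi',r'-r\rangle=0.$$

All three terms are nonnegative, since $g(x)=g(x')=0$. Strict convexity gives $r=r'$, and regularity gives equal supports and signs. Hence $x=x'$. As $v\neq0$, also $\lambda=\lambda'$ and $\sigma=\sigma'$.

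The tangent space at $\theta$ is given by $dx_S\perp v$. Both differentials are block triangular, with an identity block for $\sigma_{S^c}$. On $\{F(\theta)=0\}$, Lemma 5 therefore gives

$$\frac{\operatorname{Jac}F}{\operatorname{Jac}\Phi}=\frac{|v^T\operatorname{adj}(K)u|}{v^T\operatorname{adj}(H)v}=\frac{\kappa|R(0)|}{v^TH^{-1}v}\le C_*|R(0)|. \tag{12}$$

Next, $\pi_\theta(0)$ is the value at $\Phi(\theta)$ of a centered isotropic Gaussian density with variance $\eta^2\lambda^2\|\psi\|^2/m\in[c\eta^2,C\eta^2]$. Round this variance up to a geometric grid of ratio $1+1/n$. Then $\pi_\theta(0)\le2\bar\pi(\Phi(\theta))$, where $\bar\pi$ is a fixed sum of $O(n)$ probability densities. By (11), (12), Lemma 8 and the injectivity of $\Phi$,

$$\mathbb EN_0\le C_*e^{-c_*n}\int_{\mathbb R^n}\bar\pi\le C_*ne^{-c_*n}\to0.$$

This proves the first claim.

Now suppose that $x(t)\to x^*$. By Theorem 1, $\lambda$ is bounded. Since $\dot\lambda=\max\{G-\epsilon,-\lambda\}$, we obtain $g(x^*)\le0$ and $\dot\lambda\to0$. If $g(x^*)<0$, then also $\lambda\to0$.

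Average the first equation of (2) over unit time intervals. Every cluster point $\lambda^*$ of $\lambda(t)$ is nonnegative and satisfies $-\lambda^*B^T\psi^*\in\partial\|x^*\|_1$, where $\psi^*$ is $\psi$ at $x^*$. Because $g(0)>0$, we have $x^*\ne0$. So this relation forces $\lambda^*>0$ and determines its value. Hence $g(x^*)=0$, and the trajectory converges to an equilibrium. By Lemmas 4 and 6, this happens only for a null set of initial points. □

**Remark 1.** The degree argument in Theorem 2 shows that equilibria still exist under the hypotheses of Theorem 3. By Lemma 3, all of them are within $C\|e\|$ of the signal. The network thus has accurate equilibria and almost never converges to any of them.

## 5. Circuit implementation of SNN (2)

In this model, Theorem 2 shows that for fixed $p>1$ the matching accuracy needed for local stability does not grow with the size of the circuit. Theorem 3 shows that the tolerance at exponent $p$ is $O\big(1/\sqrt{\log(1/(p-1))}\big)$ as $p\downarrow1$. So a large circuit that is stable at $p=2$ can lose all its stable equilibria when only its power blocks are changed.

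The readout can be protected by an averaging stage. By Theorem 1 and convexity, the running mean $T^{-1}\int_0^Tx(t)\,dt$ asymptotically obeys the error bound $C\epsilon^{1/p}$, whether or not the circuit settles.

## 6. Conclusions

For the Gaussian model considered here, a small mismatch between the two copies of the sensing matrix preserves time-averaged sparse recovery for every $p\in[1,2]$. For strong sparse signals in Gaussian noise, the mismatch that stability tolerates is positive for every $p>1$ and tends to zero as $p\downarrow1$.

The results are asymptotic, and their constants are not design values. Theorem 2 gives only local attraction. Theorem 3 does not cover $p=1$ and gives no lower bound on the size of the oscillations. The exact boundary between the two regimes remains open.

## Appendix

**Proof of Lemma 1.** The norm bounds are standard. We use three further facts. For a standard Gaussian $Z\in\mathbb R^d$ and any fixed $w$, bounding the density gives

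$$\mathbb P\big(\|Z-w\|\le t\sqrt d\big)\le(2t)^d. \tag{13}$$

For an $N\times k$ standard Gaussian matrix with $N\ge k\ge2$ and $d=N-k+1$, Halko, Martinsson, and Tropp (2011, Proposition A.3) give

$$\mathbb P(\sigma_{\min}\le t)\le(3t\sqrt N/d)^d. \tag{14}$$

The case of one column is covered by (13). Finally, for $d\le k/2$, a $k\times k$ standard Gaussian matrix has at least $d$ singular values below $Cd/\sqrt k$, except with probability $Ce^{-cd^2}$ (Szarek, 1991).

There are at most $18^n$ choices of $(I,S,\varsigma,\omega)$. For each choice, (a), (b) and (d) fail with probability at most $(Ca/\delta)^{\delta n/2}$:

- For (a), use (14).
- For (b), condition on $A$ and apply (13) to the projection of $e_I$ orthogonal to $\operatorname{ran}A_{IS}$.
- For (d), condition on $B_{IS}$ and apply (13) in the same way. The vector $B_S^T\omega$ is independent of $B_{IS}$, and its entries have variance at least $1/2$.

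A large $C_0$ makes the union bound tend to zero. Part (e) follows from Szarek's bound with $d=3\ell$.

For (c), apply (14) and the union bound to the Gaussian matrices obtained from $A_{IS}^T$ by projecting out $\varsigma$. Their least singular values are at least some $a'=e^{-C/\delta}$. If $\|A_{IS}^Tw-\varsigma\|\le\|\varsigma\|/2$, then $\|w\|\ge c\|\varsigma\|$, and so $\|A_{IS}^Tw-\varsigma\|\ge ca'\|\varsigma\|$. Since $\|\varsigma\|\ge\sqrt{\delta n}$, increasing $C_0$ proves (c). □

**Proof of Lemma 8.** Let $\hat\psi=\psi/\|\psi\|$, and let $\Pi$ be the projection onto $\psi^\perp$. Conditioning on $F(\theta)=0$ fixes $\xi=E^T\hat\psi$. We may therefore write

$$E=\hat\psi\xi^T+\Pi\tilde E,$$

where $\tilde E$ has independent $N(0,1/m)$ entries. All probabilities below refer to $\tilde E$.

*Step 1: the determinant is typically exponentially large.* Put $W=W(0)$, $v'=H^{-1}v$ and $N=k-1$. Let $Y:v'^\perp\to u^\perp$ be the restriction of $1+X(0)$ followed by orthogonal projection. By (6) and Lemma 5,

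$$\kappa|R(0)|=|v'^T\operatorname{adj}(1+X(0))u|=\|v'\|\,\|u\|\,|\det Y|\ge c_*|\det Y|. \tag{15}$$

We have $Y=Y_0+Z\Gamma$, where $Y_0$ is deterministic, $Z$ is an $N\times m$ standard Gaussian matrix, and $\Gamma=\eta m^{-1/2}\Pi W$ on $v'^\perp$.

Since $Dr=\psi/p$, we have $W\omega\perp r$ for $\omega\perp v'$. By (4), $\langle\psi,r\rangle\ge c\|\psi\|\|r\|$. Together with $A_S^TW=1$, this gives

$$\|\Pi W\omega\|\ge c\|W\omega\|,\qquad \|W\omega\|\ge c\|\omega\|\qquad(\omega\perp v'). \tag{16}$$

Choose a subspace $V$ of dimension $N-2$ orthogonal to $v'$, $u$ and $W^T\hat\psi$. On $V$ we have $Y_0\omega=\omega$. Let $\Delta$ be the product of the singular values of $Y|_V$. Computing the volume of an ellipsoid in polar coordinates gives

$$\Delta^{-1}=\mathbb E_\omega\|Y\omega\|^{2-N},$$

where $\omega$ is uniform on the unit sphere of $V$.

For fixed $\omega$, the vector $Y\omega$ has the law of $\omega+\|\Gamma\omega\|Z_0$, with $Z_0$ standard Gaussian in $u^\perp$. By Newton's theorem, the mean of $\|\cdot\|^{2-N}$ over a sphere of radius $t$ about a unit vector of $\mathbb R^N$ is $\min\{1,t^{2-N}\}$. Hence

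$$\mathbb E\Delta^{-1}\le\mathbb P\big(\|\Gamma\omega\|\|Z_0\|\le2\big)+2^{2-N}.$$

By property (ii) and (16), $\Gamma|_V$ has at least $\ell-3$ singular values above $c\eta/(\delta\sqrt m)$. Outside an event of probability $e^{-c\ell}$, the projection of $\omega$ on the corresponding directions has squared length at least $\ell/(2N)$, and $\|Z_0\|^2\ge N/2$. Then

$$\|\Gamma\omega\|^2\|Z_0\|^2\ge c\eta^2/\delta=c/c_1>4$$

for small $c_1$. Thus $\mathbb E\Delta^{-1}\le e^{-8\gamma n}$ for some $\gamma>0$ independent of $n$ and $\theta$.

Complete an orthonormal basis of $V$ to one of $v'^\perp$. Then $|\det Y|$ is $\Delta$ times the distances of the last two columns from the spans of their predecessors. By (16), each of these columns is conditionally Gaussian with covariance at least $c\eta^2/m$. So each distance is below $e^{-2\gamma n}$ with probability at most $C_*\sqrt n\,e^{-2\gamma n}$. Markov's inequality gives $\mathbb P(\Delta\le e^{6\gamma n})\le e^{-2\gamma n}$. By (15), for large $n$,

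$$\mathbb P\big(|R(0)|\le e^{\gamma n}\big)\le e^{-\gamma n}. \tag{17}$$

*Step 2: $R$ is subexponential on $[M,2M]$.* Let $t\in[M,2M]$ and $\|E\|\le C$. Lemma 5 gives $\|W(t)\|\le C$. So for small $\eta_0$, both $X(t)$ and $\tilde X=\eta\tilde E_S^T\Pi W(t)$ have norm at most $1/4$. They differ by a matrix of rank one, so $\log\det(1+X(t))$ and $\log\det(1+\tilde X)$ differ by $O(1)$. Lemma 5 and (5) also give

$$0<(c-C\eta)n/t\le v^T(K+t)^{-1}u\le Cn/t.$$

By (6), $\big|\log|R(t)|-\log\det(1+\tilde X)\big|\le C_*\log n$.

Use the singular value decomposition of $\Pi W(t)$ and expand $\det(1+\tilde X)$ in principal minors. These minors are uncorrelated. A $j\times j$ minor with $N(0,1/m)$ entries has second moment $j!/m^j$. So the determinant has mean one and variance at most

$$\sum_{j\ge1}\big(\eta^2\|W(t)\|_F^2/m\big)^j\le1/15.$$

On the convex set $\{\|\Pi\tilde E\|\le C\}$, whose probability tends to one, $\log\det(1+\tilde X)$ is $\sqrt n$-Lipschitz in the Frobenius norm. Extend it to all $\tilde E$ with the same constant. By Chebyshev's inequality, the extension has median $O(1)$. Gaussian concentration now gives, for each fixed $\gamma'>0$ and large $n$,

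$$\mathbb P\big(\|E\|\le C,\ \big|\log|R(t)|\big|>\gamma'n\big)\le2e^{-c\gamma'^2n^2}. \tag{18}$$

*Step 3: stability carries this bound to zero.* If $\|E\|\le C$, then (6) in adjugate form and Lemma 5 give $|R(z)|\le|1+z|e^{C_*n}$ for $\operatorname{Re}z\ge0$. On $\mathcal S_\theta$, $R$ has no zero in the open right half-plane. So

$$U(z)=\frac1n\log\Big|\frac{R(z)}{1+z}\Big|$$

is harmonic there and at most $C_*$.

Fix $t_0>0$. There are $\gamma'>0$ and a finite set $\mathcal T\subset[M,2M]$ such that every harmonic $U\le C_*$ with $|U|\le2\gamma'$ on $\mathcal T$ has $U(t_0)\le\gamma/8$. Otherwise Harnack's theorem would give a harmonic limit that vanishes on $[M,2M]$ but not at $t_0$. This contradicts real analyticity on the positive axis.

On $\mathcal S_\theta$ we also have $|\det\mathcal J|\le|\det(\mathcal J+2\kappa t_0)|$. Since $H\succeq c$,

$$|R(0)|\le|R(t_0)|(1+Ct_0)^n.$$

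Choose $Ct_0\le\gamma/8$, and apply (18) at the points of $\mathcal T$. This gives

$$\mathbb P\big(\mathcal S_\theta,\ |R(0)|>e^{\gamma n/2}\big)\le e^{-c_*n^2}.$$

Combining this with (17), we obtain

$$\mathbb E\big[|R(0)|\mathbf 1_{\mathcal S_\theta}\big]\le e^{\gamma n/2}e^{-\gamma n}+e^{C_*n}e^{-c_*n^2},$$

which proves the lemma. □
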